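# Sharp limits of local block preconditioners for heterogeneous poroelasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the three-field Biot system on uniform meshes of the unit cube in $\mathbb R^d$, $d=2,3$, with a shear modulus that varies by a factor $\rho$. We study positive definite block diagonal preconditioners whose displacement and pressure blocks, or their inverses, couple unknowns only within distance $\delta\le 1/8$. An arbitrary correction of rank $m$ is allowed. On sufficiently fine meshes, the best attainable condition number for the worst medium is, up to constants,
$$1+\sqrt\rho\,(1+m\delta^d)^{-1/(d-1)}.$$
The upper bound is uniform in all other material parameters. The lower bound holds for a two-phase solid with fixed Poisson ratio, two permeabilities and zero storage. A second example shows that fixed stencils cannot improve on the order $\sqrt\rho$, even if $m$ is a small fixed fraction of the number of unknowns. An augmented Lagrangian preconditioner that couples displacement and flux remains both local and robust.

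## 1 Introduction

The Biot model describes an elastic solid whose pores are filled with fluid. After implicit discretization in time, each step requires the solution of an indefinite system for the displacement, the flux and the pressure. Block diagonal preconditioners replace this system by one positive definite problem per field. In rocks and tissues the stiffness often varies by orders of magnitude, so one would like this reduction to tolerate heterogeneous coefficients.

Parameter-robust preconditioners are usually derived from stability estimates in weighted norms [17]. For the Biot model this is done, for example, in [1, 14, 15] and recently in [21]. Chen, Hong, Xu and Yang [11] analyze three such preconditioners for the three-field system with constant coefficients. The first is of augmented Lagrangian type and couples displacement and flux; see also [3]. The other two separate all three fields. All stable block diagonal norms are characterized algebraically in [4, 22], but this does not decide whether a stable norm can be local. One nonlocal term is familiar: a fully clamped boundary calls for a rank-one modification of the pressure block [15], [11, Remark 2]. For positive definite problems with high contrast, spectral coarse spaces restore robustness at the price of a coefficient-dependent rank [13, 18]. The fixed-stress iteration converges in heterogeneous media [6] and is a Richardson iteration for the pressure Schur complement [19]. We know of no earlier lower bound that covers all local choices of the blocks together with all low-rank corrections.

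Our aim is to determine how far the results of [11] extend to a shear modulus of contrast $\rho$. The augmented Lagrangian preconditioner extends without loss. For block diagonal preconditioners of range $\delta$ with a correction of rank $m$, the optimal worst-case condition number has the order
$$\Phi(\rho,\delta,m):=1+\frac{\sqrt\rho}{(1+m\delta^d)^{1/(d-1)}}.\tag{1}$$
We prove this for a standard conforming discretization on uniform meshes of size $h$, with $4h\le\delta\le1/8$. The upper bound holds on all these meshes. The lower bound holds on all of them if $m\delta^d$ is below a fixed constant, and for every $m$ if $h\le c\,\delta\rho^{-3/2}$. Thus a range comparable to the size of the domain does not by itself remove the factor $\sqrt\rho$. On fine meshes, robustness requires a rank of order $\delta^{-d}\rho^{(d-1)/2}$, and this rank suffices.

The upper bound rests on a count of the small eigenvalues of a Schwarz method. We combine De Giorgi's averaging over slices (see [8]) with an operator-valued partition of unity. Traces over hypersurfaces were used for a related dimension count by Li and Wang [16]. The lower bounds use closed circuits in which volume is transported alternately by the solid and by the fluid. We build them with classical laminate correctors [2]. That high-contrast composites can imitate mechanisms is known from [10].

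Section 2 fixes the discretization, and Section 3 defines the class of preconditioners. Sections 4 and 5 contain the upper and lower bounds. Section 6 discusses their scope.

## 2 The Biot model

Let $\Omega=(0,1)^d$ with coordinates $(x,y)$ or $(x,y,z)$. For $d=2$, all conditions, factors and terms involving $z$ are omitted. In the scaling of [11], one time step reads
$$-\nabla\cdot(2\mu\epsilon(u)+\lambda(\nabla\cdot u)I)-\nabla p=f_1,\qquad \kappa v-\nabla p=f_2,\qquad \nabla\cdot u+\nabla\cdot v-\xi p=f_3 .$$
Here $\epsilon(u)$ is the symmetric gradient, $\kappa$ is the scaled inverse permeability, and $\xi$ is the scaled storage. The face $y=1$ is traction free and drained. On the other faces, $u=0$ and the normal flux vanishes.

We divide $\Omega$ into cubes whose side $h$ is a power of two, and split each cube into its $d!$ Kuhn simplices. The displacement space $\mathbb U$ consists of continuous piecewise polynomials of degree $d$. The flux space $\mathbb V$ is the lowest-order Raviart–Thomas space. Both include the essential boundary conditions. The pressure space $\mathbb Q$ consists of piecewise constants, and $P_Q$ is the $L^2$ projection onto it.

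A *medium of contrast $\rho$* is a choice of elementwise constant coefficients with
$$1\le\mu\le\rho,\qquad \lambda\ge0,\qquad \kappa>0,\qquad \xi\ge0 .$$
The constants in $\lesssim$, $\gtrsim$ and $\simeq$ depend only on $d$. We identify finite element functions with their coefficient vectors in the standard bases, and write $Z[w]=w^TZw$.

Let $M_\omega$ be the pressure mass matrix with weight $\omega$, and put $C=M_\xi$. Define
$$A_u[u]=\int_\Omega 2\mu|\epsilon(u)|^2+\lambda(P_Q\nabla\cdot u)^2,\qquad A_v[v]=\int_\Omega\kappa|v|^2,$$
and $q^TB_uu=(\nabla\cdot u,q)$, $q^TB_vv=(\nabla\cdot v,q)$. The part of the first integral over a union of elements $O$ is denoted by $a_O(u)$. With $A=\operatorname{diag}(A_u,A_v)$ and $B=(B_u,B_v)$, the system matrix and the Schur complements are
$$\mathcal A=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix},\qquad S_u=B_uA_u^{-1}B_u^T,\quad S_v=B_vA_v^{-1}B_v^T,\quad S=S_u+S_v+C.$$

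We use the following standard facts [5, 9].

- Korn's inequality $\|\nabla\phi\|_0\lesssim\|\epsilon(\phi)\|_0$ holds on $\mathbb U$. On a cube of side $\ell$, one has $\|\phi\|_0\lesssim\ell\|\epsilon(\phi)\|_0$ if $\phi$ is $L^2$-orthogonal to the rigid motions.
- Every $q\in\mathbb Q$ equals $P_Q\nabla\cdot\phi$ for some $\phi\in\mathbb U$ with $\|\nabla\phi\|_0\lesssim\|q\|_0$.
- We have $\nabla\cdot\mathbb V=\mathbb Q$. On a box of mesh cubes with sides $\simeq\ell$, every piecewise constant $q$ of mean zero equals $\nabla\cdot v$ for some $v\in\mathbb V$ supported in the box, with $\|v\|_0\lesssim\ell\|q\|_0$.
- The Raviart–Thomas interpolant $I_V$ satisfies $\nabla\cdot I_V=P_Q\nabla\cdot$ and is elementwise bounded in the maximum norm.

Each element matrix of $A_v$ is spectrally equivalent to its diagonal. Hence
$$\widehat S_v:=B_v\operatorname{diag}(A_v)^{-1}B_v^T\simeq S_v .$$
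This matrix is symmetric positive definite (SPD) and couples only neighbouring elements.

Let $S_0$ be the matrix $S_u$ for $\lambda=0$, and let $\Lambda=\operatorname{diag}(\lambda_T/|T|)$, where $T$ runs over the elements. Since $S_u^{-1}[g]=\min\{A_u[\phi]:B_u\phi=g\}$, we have
$$S_u^{-1}=S_0^{-1}+\Lambda,\qquad M_1^{-1}\lesssim S_0^{-1}\lesssim\rho M_1^{-1}.\tag{2}$$
Consequently,
$$M_{1/(\rho+\lambda)}\lesssim S_u\lesssim\rho\,M_{1/(\rho+\lambda)}.\tag{3}$$

## 3 Locality and condition numbers

For an SPD matrix $N$, let $\operatorname{cond}(N^{-1}\mathcal A)$ be the ratio of the largest to the smallest modulus of an eigenvalue. These moduli lie in $[t_0,t_1]$ exactly when
$$|\mathcal A[w]|\le t_1N[w],\qquad |\mathcal A^{-1}[f]|\le t_0^{-1}N^{-1}[f]\qquad\text{for all }w,f.\tag{4}$$
Thus replacing $N$ by a spectrally equivalent matrix changes the condition number by at most the ratio of the equivalence constants.

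We place each unknown at its Lagrange node, face barycentre or element barycentre. A matrix is *$\delta$-local* if an entry vanishes whenever the two unknowns are more than $\delta$ apart in the maximum norm. Throughout, $4h\le\delta\le1/8$ and $m\ge0$ is an integer.

**Definition 1.** The class $\mathcal N(\delta,m)$ consists of all SPD matrices
$$N=\operatorname{diag}(N_u,N_v,N_p)+R,\qquad \operatorname{rank}R\le m,$$
with SPD blocks such that $N_u$ or $N_u^{-1}$ is $\delta$-local, and $N_p$ or $N_p^{-1}$ is $\delta$-local. For a given mesh and medium, we set
$$K(\delta,m)=\inf_{N\in\mathcal N(\delta,m)}\operatorname{cond}(N^{-1}\mathcal A).$$

The entries of $N$ may depend on the whole medium in any way. The flux block is unrestricted, and $R$ may couple all fields. The preconditioner $P_2^{III}$ of [11], with arbitrary spatially varying weights, is the inverse of a member of $\mathcal N(4h,0)$. Up to spectral equivalence, so is $P_3^{III}$. The class also contains sparse approximate inverses of range $\delta$, and two-level additive Schwarz blocks with subdomains of diameter at most $\delta$ and total coarse dimension at most $m$.

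The following estimate is of a classical type; compare [12].

**Lemma 1.** *Let $N_p$ be SPD with $N_p\le S\le\Theta N_p$ and $C\le\gamma N_p$, where $\gamma\ge1$. Then $N=\operatorname{diag}(A_u,A_v,N_p)$ satisfies $\operatorname{cond}(N^{-1}\mathcal A)\le2(\gamma+\sqrt\Theta)$.*

*Proof.* We have
$$N^{-1/2}\mathcal AN^{-1/2}=\begin{pmatrix}I&F^T\\F&-G\end{pmatrix},\qquad 0\le G\le\gamma I,\quad I\le G+FF^T\le\Theta I.$$
The norm of this matrix is at most $\gamma+\sqrt\Theta$. If it had an eigenvalue $t$ with $|t|<1/2$, then $-t$ would be an eigenvalue of $G+FF^T/(1-t)\ge\frac23I$, which is impossible. ∎

## 4 Upper bounds

### 4.1 Augmented Lagrangian preconditioners

We first check that the coupled preconditioner $P_1^{III}$ of [11] has a robust heterogeneous version. The argument is the usual one for saddle point problems with a penalty [7].

**Theorem 1.** *Let $E$ be SPD with $E\lesssim S_u+S_v$. Put $N_p=E+C$ and*
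$$N=\operatorname{diag}(A+B^TN_p^{-1}B,\;N_p).$$
*Then $\operatorname{cond}(N^{-1}\mathcal A)\lesssim1$. For every medium of contrast $\rho$ one may take $E=M_{1/(\rho+\lambda)}$, and then $N$ is $h$-local.*

*Proof.* We have
$$B(A+B^TN_p^{-1}B)^{-1}B^T=\big((S_u+S_v)^{-1}+N_p^{-1}\big)^{-1}\gtrsim E.$$
Therefore
$$N^{-1/2}\mathcal AN^{-1/2}=\begin{pmatrix}I-F^TF&F^T\\F&-G\end{pmatrix},\qquad \|F\|\le1,\quad 0\le G\le I,\quad G+FF^T\gtrsim I .$$
The norm is at most $2$. Let $(w,q)$ be a unit eigenvector with eigenvalue $t$, $|t|\le1$. Testing with $(w,-q)$ gives $(I-F^TF)[w]+G[q]\le|t|$. The two eigenvalue equations then give $|Fw|,|F^Tq|\le2|t|^{1/2}$. Hence
$$1\lesssim(I-F^TF)[w]+|Fw|^2+G[q]+|F^Tq|^2\lesssim|t|.$$
The last assertion follows from (3), because $N_p$ is then diagonal. ∎

**Remark 1.** Block diagonal preconditioners are also robust if either locality condition in Definition 1 is dropped. For a nonlocal pressure block, take $N_p=S$ in Lemma 1. For a nonlocal displacement block, take $E=\widehat S_v$ in Theorem 1. Then $B_v^TN_p^{-1}B_v\lesssim A_v$, so $N\simeq\operatorname{diag}(A_u+B_u^TN_p^{-1}B_u,A_v,N_p)$.

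### 4.2 Small eigenvalues of a Schwarz method

Let $H\in[h,1]$ be a power of two. For $j\in\mathbb Z^d$, let $\mathbb U_j\subset\mathbb U$ consist of the functions supported in $O_j=\prod_i[j_iH,(j_i+2)H]$. Let $Z$ be the additive Schwarz approximation of $A_u^{-1}$, that is, the sum of the inverses of its restrictions to the spaces $\mathbb U_j$. Then [20, Chapter 2]
$$Z^{-1}[\phi]=\min\Big\{\sum_jA_u[u_j]:\ \phi=\sum_ju_j,\ u_j\in\mathbb U_j\Big\}.\tag{5}$$
Each element lies in at most $2^d$ boxes, so $Z\le2^dA_u^{-1}$.

**Theorem 2.** *Consider a medium of contrast $\rho$ with $\lambda\le\rho$, and let $L\ge1$ be a power of two. With at most $C_1L^{d-1}H^{-d}$ exceptions, the eigenvalues of $ZA_u$ are $\gtrsim(1+\rho/L^2)^{-1}$. The constant $C_1\ge1$ depends only on $d$.*

*Proof.* We assume $L\le H/h$ and show in addition that the term $\rho/L^2$ can be dropped when $L=H/h$. This covers all larger $L$.

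Let $k=\lceil C_1L^{d-1}H^{-d}\rceil$. We may assume $k\le\dim\mathbb U$. Let $\mathbb X$ be spanned by eigenvectors for the $k$ smallest eigenvalues. Norms, projections and traces on $\mathbb X$ refer to the inner product $A_u$. It suffices to find a unit vector $\phi\in\mathbb X$ with $Z^{-1}[\phi]\lesssim1+\rho/L^2$.

*Step 1: cutoff functions.* Put $\ell=H/L$. For $l=0,\dots,L-1$, let $s_l(t)$ equal $0$ for $t\le l\ell$, equal $1$ for $t\ge(l+1)\ell$, and be linear in between. Define
$$\chi_{l,j}(X)=\prod_{i=1}^d\big(s_l(X_i-j_iH)-s_l(X_i-(j_i+1)H)\big).$$
For each $l$, these functions form a nonnegative partition of unity. They vanish outside the interior of $O_j$ and satisfy $|\nabla\chi_{l,j}|\lesssim1/\ell$.

Their gradients are supported in the set $\Sigma_l$ of points of $\Omega$ that have a coordinate in $[l\ell,(l+1)\ell]+H\mathbb Z$. This set consists of at most $dL^{d-1}H^{-d}$ cubes of side $\ell$. Each element lies in at most $d$ of the sets $\Sigma_l$.

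*Step 2: a subspace for each $l$.* Let $\mathbb X_l\subset\mathbb X$ be defined by two kinds of conditions on $\psi$.

1. $\psi$ is orthogonal to all eigenvectors of the form $a_{\Sigma_l}$ on $\mathbb X$ with eigenvalue above $8d/L$.
2. On every cube of $\Sigma_l$, $\psi$ is $L^2$-orthogonal to the rigid motions. If $\ell=h$, we require instead that $\psi$ vanish on these cubes.

For $\psi\in\mathbb X_l$, Korn's inequality gives
$$\ell^{-2}\|\psi\|_{0,\Sigma_l}^2\lesssim a_{\Sigma_l}(\psi)\lesssim L^{-1}A_u[\psi],\tag{6}$$
and the left side is zero if $\ell=h$.

Since $\sum_l\operatorname{tr}a_{\Sigma_l}\le dk$, the conditions of the first kind number at most $Lk/8$ in total. There are boundedly many conditions of the second kind per cube. If $C_1$ is large enough, they number at most $k/8$ for each $l$. Thus $\sum_l\operatorname{codim}\mathbb X_l\le Lk/4$.

*Step 3: splitting among the subspaces.* Let $\Pi_l$ be the orthogonal projection of $\mathbb X$ onto $\mathbb X_l$. The positive semidefinite operator $\sum_l(I-\Pi_l)$ has trace at most $Lk/4$. Hence the spectral subspace $\mathbb Y$ on which $\sum_l\Pi_l\ge L/2$ has dimension at least $k/2$.

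Let $G$ be the inverse of $\sum_l\Pi_l$ on $\mathbb Y$, so that $\|G\|\le2/L$. For a unit vector $\phi\in\mathbb Y$, put
$$\phi_l=\Pi_lG\phi,\qquad u_j=I_U\sum_l\chi_{l,j}\phi_l,$$
where $I_U$ is nodal interpolation. Then $A_u[\phi_l]\le4/L^2$, $u_j\in\mathbb U_j$ and $\sum_ju_j=\phi$.

Fix a vertex $X_T$ of each element $T$. On $T$ we have
$$u_j=Y_{T,j}\phi+\sum_{l:\,T\subset\Sigma_l}I_U\big((\chi_{l,j}-\chi_{l,j}(X_T))\phi_l\big),\qquad Y_{T,j}:=\sum_l\chi_{l,j}(X_T)\Pi_lG .$$
The operator $Y_{T,j}:\mathbb Y\to\mathbb X$ has norm at most $2$. The first sum has at most $d$ terms, and $|\chi_{l,j}-\chi_{l,j}(X_T)|\lesssim h/\ell$ on $T$. An inverse inequality and the bounds $\mu,\lambda\le\rho$ give
$$a_T(u_j)\lesssim a_T(Y_{T,j}\phi)+\rho\,\ell^{-2}\sum_{l:\,T\subset\Sigma_l}\|\phi_l\|_{0,T}^2 .$$
We sum over all pairs with $T\subset O_j$ and use (5) and (6). This yields
$$Z^{-1}[\phi]\lesssim\sum_T\sum_{j:\,T\subset O_j}a_T(Y_{T,j}\phi)+\frac{\rho}{L^2},\tag{7}$$
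without the last term if $\ell=h$.

*Step 4: averaging.* As $\phi$ runs over an orthonormal basis of $\mathbb Y$,
$$\sum_\phi a_T(Y_{T,j}\phi)\le\|Y_{T,j}\|^2\operatorname{tr}a_T\le4\operatorname{tr}a_T .$$
Moreover, $\sum_T\operatorname{tr}a_T=k\le2\dim\mathbb Y$. So the double sum in (7) is at most $2^{d+3}$ for some basis vector. ∎

**Remark 2.** With $L\simeq\sqrt\rho$, a uniform bound needs only $O(\rho^{(d-1)/2})$ coarse functions per subdomain. Applying Korn's inequality on small cubes throughout the subdomain would give $O(\rho^{d/2})$.

### 4.3 Block diagonal preconditioners

**Theorem 3.** *Let $4h\le\delta\le1/8$ and $m\ge0$. Every medium of contrast $\rho$ satisfies $K(\delta,m)\lesssim\Phi(\rho,\delta,m)$.*

*Proof.* We construct $\widehat S_u$ as the sum of two positive semidefinite matrices, one $\delta$-local and one of rank at most $m$, such that
$$\widehat S_u\lesssim S_u\lesssim\Phi^2\widehat S_u.\tag{8}$$
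Lemma 1 then applies to
$$N=\operatorname{diag}\big(A_u,\;A_v,\;c\,(\widehat S_u+\widehat S_v+C)\big)\in\mathcal N(\delta,m)$$
with a suitable constant $c\simeq1$.

Let $H$ be the power of two with $\delta/4<H\le\delta/2$. If $m<C_1H^{-d}$, then $\Phi^2\simeq\rho$, and we take $\widehat S_u=M_{1/(\rho+\lambda)}$ by (3). Otherwise, let $L$ be the largest power of two with $C_1L^{d-1}H^{-d}\le m$. Then $1+\rho/L^2\lesssim\Phi^2$.

Suppose first that $\lambda\le\rho$. Let $\psi_i$ be $A_u$-orthonormal eigenvectors for the exceptional eigenvalues in Theorem 2, and put $\widehat Z=Z+\sum_i\psi_i\psi_i^T$. This raises each exceptional eigenvalue by one, so $\widehat Z\lesssim A_u^{-1}\lesssim\Phi^2\widehat Z$. The matrix $B_uZB_u^T$ couples only elements in a common box $O_j$ and is therefore $\delta$-local. Hence $\widehat S_u=B_u\widehat ZB_u^T$ has the required properties.

For general $\lambda$, let $\widetilde S_u$ correspond to the coefficient $\min\{\lambda,\rho\}$. Let $\Upsilon$ be the diagonal matrix with entries $\max\{1,\lambda_T/\rho\}^{1/2}$. By (2),
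$$\widetilde S_u^{-1}[\Upsilon g]=S_0^{-1}[\Upsilon g]+\Lambda[g],\qquad S_0^{-1}[\Upsilon g-g]\lesssim\rho M_1^{-1}[\Upsilon g-g]\le\Lambda[g].$$
The triangle inequality gives $\widetilde S_u^{-1}[\Upsilon g]\simeq S_u^{-1}[g]$, that is, $S_u\simeq\Upsilon^{-1}\widetilde S_u\Upsilon^{-1}$. Diagonal scaling preserves locality and rank, so (8) follows from the previous case. ∎

## 5 Lower bounds

### 5.1 An obstruction to locality

The examples consist of two vertical columns, in which the solid moves easily, joined at their ends by two horizontal pipes, in which the fluid moves easily. Circulation around this circuit has little energy, and so does equal pressure in both pipes. A good norm must be small on both states. A local norm is then also small on the motion of one column and on the pressure in one pipe. But these two halves interact strongly.

To make this precise, let $D$ be the power of two with $\delta\le D<2\delta$. Divide $\Omega$ into cubic *cells* of side $8D$. From now on, coordinates are measured from the centre of the cell in question.

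We call $(u,v,p)\in\mathbb U\times\mathbb V\times\mathbb Q$ a *circuit* if $B_uu+B_vv=0$ and, in every cell,

- $u$ and $p$ vanish outside $[-2D,2D]^d$;
- $u=0$ for $|x|<D$;
- $p=0$ and $\nabla\cdot u=0$ for $|y|<D$.

For a circuit we define
$$p^0=p\,1_{\{|x|<D\}},\qquad W=\sum_{\text{cells}}\int_{x>0,\,y>0}p\,\nabla\cdot u .$$

**Theorem 4.** *Let $\mathbb L$ be a linear space of circuits with $\dim\mathbb L>4m$. Suppose that every nonzero member satisfies*
$$|W|\ge\Gamma\,\big(A_u[u]+A_v[v]\big)^{1/2}\big(S[p]^{1/2}+S_u[p^0]^{1/2}\big)>0 .\tag{9}$$
*Then $K(\delta,m)\ge\Gamma$.*

*Proof.* Let $N=N_0+R\in\mathcal N(\delta,m)$, where $N_0=\operatorname{diag}(N_u,N_v,N_p)$. Scale $N$ so that the eigenvalues of $N^{-1}\mathcal A$ have moduli in $[1,K]$, with $K=\operatorname{cond}(N^{-1}\mathcal A)$. Write $\|w\|^2=N[w]$ and $\|f\|_*^2=N^{-1}[f]$. Vectors belonging to one field are extended by zero.

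Call a vector $w$ *unaffected* if $Nw=N_0w$, and a load $f$ unaffected if $N^{-1}f=N_0^{-1}f$. Each requirement amounts to at most $m$ linear conditions. Hence any four vectors or loads that depend linearly on the circuit are unaffected for some nonzero member of $\mathbb L$.

We claim that if $u$ and $p$ are unaffected, then
$$\|u\|^2\le A_u[u]+A_v[v],\qquad\|p\|^2\le S[p].\tag{10}$$
The load $f=Nu$ has only a displacement component. Let $(w,q)=\mathcal A^{-1}f$, so that $Aw+B^Tq=f$ and $Bw=Cq$. By (4),
$$A[w]+C[q]=\mathcal A^{-1}[f]\le\|u\|^2.$$
Testing the first equation with $w_0=(u,v)\in\ker B$ gives $\|u\|^2=w_0^TAw\le A[w_0]^{1/2}\|u\|$.

Similarly, $g=Np$ has only a pressure component, so $S^{-1}[g]=-\mathcal A^{-1}[g]\le\|p\|^2$. Then $\|p\|^2=g^Tp\le\|p\|\,S[p]^{1/2}$. This proves (10).

We also use the following observation. If a vector is split into two parts whose nonzero entries are more than $\delta$ apart, these parts are orthogonal for every $\delta$-local SPD matrix. Each part then has norm at most that of the whole. In all splittings below, the distance is at least $2D>\delta$.

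*Case 1: $N_u$ and $N_p$ are local.* Let $u^+$ be the part of $u$ in $\{x>0\}$ and $p^+$ the part of $p$ in $\{y>0\}$. Choose the circuit so that $u,p,u^+,p^+$ are unaffected. Then
$$|W|=|(p^+)^TB_uu^+|\le K\|u^+\|\|p^+\|\le K\|u\|\|p\|.$$

*Case 2: $N_p^{-1}$ is local.* The load $g=B_uu$ is supported where $|x|,|y|\ge D$. Let $g^+$ be its part in $\{x>0,y>0\}$. Choose $u,p,g,g^+$ unaffected. Then $q=N^{-1}g$ has only a pressure component, and $\|g\|_*^2=q^TB_uu\le K\|g\|_*\|u\|$. Hence
$$|W|=|p^Tg^+|\le\|p\|\|g\|_*\le K\|u\|\|p\|.$$

*Case 3: $N_u^{-1}$ is local.* The load $f=B_u^T(p-p^0)$ is supported where $|x|,|y|\ge D$. Let $f^+$ be its part in $\{x>0,y>0\}$. Choose $u,p,f,f^+$ unaffected. Then $\phi=N^{-1}f$ has only a displacement component, and $A_u[\phi]\le K\|f\|_*^2$. Since $K\ge1$,
$$\|f\|_*^2=(p-p^0)^TB_u\phi\le K\big(\|p\|+S_u[p^0]^{1/2}\big)\|f\|_* .$$
Hence
$$|W|=|u^Tf^+|\le\|u\|\|f\|_*\le K\|u\|\big(\|p\|+S_u[p^0]^{1/2}\big).$$

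In each case, (9) and (10) give $K\ge\Gamma$. ∎

### 5.2 Frames and test functions

Let $n\ge1$ be a power of two, put $\ell=D/(4n)$, and assume $h\le\ell$. In every cell we place the *frames*
$$\{r-\ell<\max(|x|,|y|)<r+\ell,\ \ |z-z_0|<\ell\},$$
where $r=D+(4i+2)\ell$, $z_0=(4i'+2)\ell$ and $0\le i,i'<n$. There are $n^{d-1}(8D)^{-d}$ frames in $\Omega$. Their open $\ell$-neighbourhoods in the maximum norm are disjoint. Each frame has volume $\simeq J:=D\ell^{d-1}$.

The two *columns* of a frame are its parts with $|x|>r-\ell$. Its two *pipes* are the parts with $|y|>r-\ell$. Columns and pipes intersect in four cubes, the *joints*. A column without its two joints is a *rod*.

Fix $\beta\in C_c^\infty(-1,1)$ with $0\le\beta\le1$ and $\beta=1$ on $[-\frac12,\frac12]$. Let $b(y)$ be smooth, equal to $1$ for $|y|\le r-\ell/2$ and to $0$ for $|y|\ge r+\ell/2$, with $|b^{(i)}|\lesssim\ell^{-i}$ for $i\le3$. For each frame, put
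$$U=\Big[\beta\Big(\frac{x+r}\ell\Big)-\beta\Big(\frac{x-r}\ell\Big)\Big]\,b(y)\,\beta\Big(\frac{z-z_0}\ell\Big).$$
The field $Ue_y$ moves the two columns in opposite directions. Its divergence is supported in the joints.

Let $I_1$ be piecewise linear nodal interpolation. Every Kuhn simplex has an edge parallel to $e_y$. Therefore $\partial_yI_1\psi=0$ on any element on which $\psi$ is independent of $y$.

For a multiple $\eta\le\ell$ of $h$, the pressure of the frame is
$$p=P_Q\pi,\qquad\pi=\big(1-\eta^{-1}\operatorname{dist}_\infty(\cdot,\text{pipes})\big)_+ .$$
For $\psi\in\mathbb V$ we have $(\nabla\cdot\psi,p)=-(\psi,\nabla\pi)$. Thus
$$S_v[p]\le\int_\Omega\kappa^{-1}|\nabla\pi|^2,\tag{11}$$
and the same holds for linear combinations over the frames.

In both examples we construct one circuit per frame, supported in the closure of its $\ell$-neighbourhood, and let $\mathbb L$ be their span. For the combination with coefficient vector $\alpha$, we shall prove
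$$W\gtrsim\ell^{d-1}|\alpha|^2,\qquad A_u[u]+A_v[v]\lesssim\frac J{\ell^2}|\alpha|^2,\qquad S[p]+S_u[p^0]\lesssim\frac J\rho|\alpha|^2 .\tag{12}$$
These estimates give (9) with
$$\Gamma\simeq\sqrt\rho\,\ell^d/J\simeq\sqrt\rho/n.\tag{13}$$

The first two estimates in (12), and the bound for $S_v[p]$ through (11), need only be checked for one frame. In both examples, $\xi=0$ and $\mu=\rho$ outside the columns. Hence
$$S_u[p^0]\lesssim\|p^0\|_0^2/\rho\lesssim J|\alpha|^2/\rho.$$
For the remaining term we use $S_u[p]=\sup_{\phi\in\mathbb U}(p,\nabla\cdot\phi)^2/A_u[\phi]$.

### 5.3 A medium at the scale of the stencil

**Theorem 5.** *Let $4h\le\delta\le1/8$ and $\rho\ge1$. There is a medium of contrast $\rho$ with $\xi=0$, in which each of $\mu,\lambda,\kappa$ takes two values of ratio $\rho$, such that*
$$K(\delta,m)\gtrsim\sqrt\rho\qquad\text{for all }m\le\tfrac14(16\delta)^{-d}.$$

*Proof.* Take $n=1$ and $\eta=\ell=D/4$, so that $J\simeq\ell^d$. Set

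- $\mu=1$ in the columns and $\mu=\rho$ elsewhere;
- $\lambda=1$ in the joints and $\lambda=\rho$ elsewhere;
- $\kappa=\ell^{-2}$ in the pipes and $\kappa=\rho\ell^{-2}$ elsewhere.

Let $u=I_1(Ue_y)$. It is supported in the columns, and its divergence is supported in the joints. So $A_u[u]\lesssim\ell^{d-2}$.

The two columns are translates by a multiple of $h$, and $U$ has opposite signs on them. Hence $\nabla\cdot u$ has mean zero on each pipe. There is thus $v\in\mathbb V$, supported in the pipes, with $\nabla\cdot v=-\nabla\cdot u$ and $A_v[v]\lesssim\ell^{d-2}$. The triple $(u,v,p)$ is a circuit.

Since $p=1$ in the joints, $W$ is the integral of $-I_1U$ over the bottom face of the upper right joint. It equals $h^{d-1}$ times the sum of the nodal values of $-U$ there, so $W\gtrsim\ell^{d-1}$. By (11), $S_v[p]\lesssim\ell^d/\rho$.

It remains to bound $S_u[p]$. Choose a smooth $\psi$ with compact support in the cell, with $\psi(X)=|X|^2/2$ on $[-2D,2D]^d$ and $|\nabla^2\psi|\lesssim1$. The symmetric field
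$$\tau=(\Delta\psi\,I-\nabla^2\psi)/(d-1)$$
is divergence free and equals $I$ on the columns. With $1_c$ the indicator function of the columns,
$$(p,\nabla\cdot\phi)=(p-1_c,P_Q\nabla\cdot\phi)+(1_cI-\tau,\epsilon(\phi)).$$
The first integrand is supported where $\lambda=\rho$, and the second where $\mu=\rho$. Thus
$$|(p,\nabla\cdot\phi)|\lesssim(\ell^d/\rho)^{1/2}a_{\rm cell}(\phi)^{1/2}.$$
The Cauchy–Schwarz inequality over the cells completes (12). Finally, $\dim\mathbb L=(8D)^{-d}>4m$, so Theorem 4 applies. ∎

**Remark 3.** For a fixed stencil $\delta=sh$, Theorem 5 permits a rank proportional to the number of unknowns. Deflating $m$ eigenvalues is a correction of rank $m$. The deterioration is therefore not caused by a few outliers.

### 5.4 A two-phase solid

To handle larger ranks we need many thin frames in each cell. We now let the columns carry their load through fibres and plates. This also removes the need for a nearly incompressible phase.

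**Theorem 6.** *There is $c>0$, depending only on $d$, with the following property. For all $0<\delta\le1/8$, $\rho\ge1$ and $m\ge0$, there is a medium with $\mu=\lambda\in\{1,\rho\}$, at most two values of $\kappa$, and $\xi=0$, such that*
$$K(\delta,m)\gtrsim\Phi(\rho,\delta,m)\qquad\text{whenever }h\le c\,\delta\rho^{-3/2}.$$

*Proof.* Put $n_*=(1+m\delta^d)^{1/(d-1)}$. Since $K(\delta,m)\ge1$, we may assume $n_*\le\sqrt\rho$. Let $n\ge1$ be the smallest power of two with $n^{d-1}(8D)^{-d}>4m$. Then $n\lesssim n_*$. By Theorem 4 and (13), it suffices to establish (12).

*Step 1: the medium.* Let $\eta$ be the power of two with
$$c_0\ell/(2\rho)<\eta\le c_0\ell/\rho,$$
where the constant $c_0\le1/4$ is fixed in Step 4. For small $c$ we have $h\le\eta/2$. Define
$$\zeta(t)=-\operatorname{dist}(t,\eta\mathbb Z),\qquad\chi=(1-\zeta')/2 .$$
Then $\chi$ is the indicator function of the set where $\zeta'=-1$.

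The *stiff set* consists of the complement of the columns, the plates $\{\chi(y)=1\}$ in the joints, and the fibres $\{\chi(x)\chi(z)=1\}$ in the rods. Set $\mu=\lambda=\rho$ on the stiff set and $\mu=\lambda=1$ elsewhere. Set $\kappa=\ell^{-2}$ in the pipes and $\kappa=\eta^{-2}$ elsewhere. The mesh resolves this medium.

*Step 2: the displacement.* Fix a frame. In its rods put $\theta(y)=\min\{1,(r-\ell-|y|)/\eta\}$. Define
$$\tilde u=\begin{cases}Ue_y+\zeta(y)\nabla U&\text{in the joints},\\ \big(U+\theta(y)\,(\zeta(x)\partial_xU+\zeta(z)\partial_zU)\big)e_y&\text{in the rods},\\0&\text{elsewhere},\end{cases}\qquad u=I_1\tilde u .$$
The field $\tilde u$ is continuous, since $\zeta(y)$ and $\theta(y)$ vanish where rods and joints meet. Moreover,
$$|\nabla u|\lesssim1/\ell,\qquad|u-Ue_y|\lesssim\eta/\ell.\tag{14}$$
For $|y|<D$, the field $\tilde u$ is vertical and independent of $y$. So $\nabla\cdot u=0$ there.

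On the plates, $\zeta'(y)=-1$ and hence $\epsilon(\tilde u)=\zeta(y)\nabla^2U$. On the part of the fibres where $\theta=1$, the terms with first derivatives of $U$ cancel in the same way, because $\zeta'(x)=\zeta'(z)=-1$ and $\partial_yU=0$. On both sets, $|\epsilon(\tilde u)|\lesssim\eta/\ell^2$.

On each element of these sets, $\zeta$ is affine and $|\nabla^2\tilde u|\lesssim\ell^{-2}$. Since $h\le\eta$, we also have $|\epsilon(u)|\lesssim\eta/\ell^2$ there. The layers where $\theta<1$ have volume $\lesssim\eta\ell^{d-1}$. Using $\rho\eta\le\ell$, we obtain
$$A_u[u]\lesssim\frac J{\ell^2}+\rho\frac{\eta^2}{\ell^4}J+\rho\frac{\eta\ell^{d-1}}{\ell^2}\lesssim\frac J{\ell^2}.$$

*Step 3: the flux.* Let $V=-\int_{-\infty}^x\partial_yU\,dx'$. The contributions of the two columns cancel, so $V$ is supported in the pipes. Also $|V|\lesssim1$, and $Ve_x+Ue_y$ is divergence free. Put
$$v=I_V(Ve_x)+I_V(Ue_y-u).$$
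Then $\nabla\cdot v=-\nabla\cdot u$, so $(u,v,p)$ is a circuit. The first term of $v$ is supported in the pipes and the second in the columns. By (14),
$$A_v[v]\lesssim\ell^{-2}J+\eta^{-2}(\eta/\ell)^2J\lesssim J/\ell^2 .$$

*Step 4: the interaction and the Darcy term.* Since $\nabla\cdot u$ is piecewise constant, we may replace $p$ by $\pi$ in $W$ and integrate by parts. In the upper half of the right column, $\nabla\pi=e_y/\eta$ for $r-\ell-\eta<y<r-\ell$, and $\nabla\pi=0$ elsewhere. With (14) and $\int\beta\ge1$, this gives
$$W\ge\ell^{d-1}\big(1-O(\eta/\ell)\big)\ge\tfrac12\ell^{d-1}$$
if $c_0$ is small enough.

The set where $0<\pi<1$ has volume $\lesssim\eta D\ell^{d-2}\lesssim J/\rho$. Therefore (11) gives $S_v[p]\lesssim J/\rho$, and also
$$\|p-1_{\rm pipes}\|_0^2\lesssim J/\rho.\tag{15}$$

*Step 5: the elastic Schur complement.* Enclose the two columns in the tubes
$$\{|x\mp r|<2\ell,\ |y|<3D,\ |z-z_0|<\ell\}.$$
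Tubes of different columns are disjoint, and each has volume $\simeq J$. Let $O$ be the union of the two tubes and the $\ell$-neighbourhood of the frame. For $\phi\in\mathbb U$, put
$$\mathcal E=(J/\rho)^{1/2}\big(a_O(\phi)+\|\nabla\phi\|_{0,O}^2\big)^{1/2}.$$
We claim that
$$|(p,\nabla\cdot\phi)|\lesssim\mathcal E.\tag{16}$$
Each point belongs to at most two of the sets $O$. So (16), the Cauchy–Schwarz inequality and Korn's inequality on $\Omega$ give $S_u[p]\lesssim J|\alpha|^2/\rho$ for linear combinations. This will complete (12).

The integral of $|\epsilon(\phi)|$ over the stiff part of $O$ is $\lesssim\mathcal E$. The pipes are stiff outside the joints. By (15), it therefore suffices to bound, for each column,
$$\int_{\rm joints}\nabla\cdot\phi=\int_{\rm column}\partial_y\phi_y-\int_{\rm rod}\partial_y\phi_y+\int_{\rm joints}(\partial_x\phi_x+\partial_z\phi_z).\tag{17}$$
We treat the right column; the left one is handled in the same way.

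Choose $\Psi\in C_c^\infty(r-2\ell,r+2\ell)$ with $\Psi''=1$ on $(r-\ell,r+\ell)$, and $Y\in C_c^\infty(-3D,3D)$ with $Y=1$ on $[-2D,2D]$. We may assume $|\Psi^{(i)}|\lesssim\ell^{2-i}$ and $|Y^{(i)}|\lesssim D^{-i}$ for $i\le2$. The Airy stress
$$\tau_{yy}=\Psi''(x)Y(y),\qquad\tau_{xy}=\tau_{yx}=-\Psi'(x)Y'(y),\qquad\tau_{xx}=\Psi(x)Y''(y),$$
with all other entries zero, is bounded. In each plane $z=\text{const}$ it is divergence free and compactly supported. Hence $\tau:\epsilon(\phi)$ has integral zero over the tube. On the column this integrand equals $\partial_y\phi_y$, and the rest of the tube is stiff. So the first term on the right of (17) has modulus $\lesssim\mathcal E$.

For the other terms we need an averaging estimate. Let $I\times I'$ be a rectangle with coordinates $(s,t)$, where $|I|=2\ell$, the endpoints of $I$ lie in $\eta\mathbb Z$, and $|I'|\ge2\eta$. Then, for $\omega\in H^1(I\times I')$,
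$$\Big|\int\zeta'(s)\,\partial_t\omega\Big|\lesssim(\eta\ell)^{1/2}\|\nabla\omega\|_0.\tag{18}$$
To see this, let $\vartheta(t)=\min\{1,\operatorname{dist}(t,\partial I')/\eta\}$. The product $\zeta\vartheta$ vanishes on the boundary, so $\int\partial_s(\zeta\vartheta)\partial_t\omega=\int\partial_t(\zeta\vartheta)\partial_s\omega$. Thus
$$\int\zeta'\partial_t\omega=\int(1-\vartheta)\zeta'\,\partial_t\omega+\int\zeta\vartheta'\,\partial_s\omega .$$
Both coefficients on the right are bounded by one and supported in a set of area $4\eta\ell$. This proves (18).

In the joints we insert $1=2\chi(y)+\zeta'(y)$. In the rod we insert $1=2\chi(x)+\zeta'(x)$ if $d=2$, and
$$1=4\chi(x)\chi(z)+2\chi(x)\zeta'(z)+\zeta'(x)$$
if $d=3$. The terms without $\zeta'$ are integrals of diagonal entries of $\epsilon(\phi)$ over plates or fibres. Their moduli are $\lesssim\mathcal E$.

To the other terms we apply (18), with $(s,t)=(y,x)$ or $(y,z)$ in the joints and $(s,t)=(x,y)$ or $(z,y)$ in the rod. If $d=3$, we then integrate over the third variable, which ranges over an interval of length $2\ell$. These terms are bounded by a constant times
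$$(\eta\ell^{d-1})^{1/2}\|\nabla\phi\|_{0,O}\lesssim\mathcal E.$$
This proves (16) and the theorem. ∎

Combining Theorems 3 and 6, we obtain the law announced in (1).

**Corollary 1.** *Let $\delta\le1/8$ and $h\le c\,\delta\rho^{-3/2}$. For every $m\ge0$,*
$$\sup_{\text{media of contrast }\rho}\ \inf_{N\in\mathcal N(\delta,m)}\operatorname{cond}(N^{-1}\mathcal A)\simeq1+\frac{\sqrt\rho}{(1+m\delta^d)^{1/(d-1)}}.$$

**Remark 4.** In [11] the elastic energy is written without $P_Q$. All our results hold for that form among media with $\lambda\le\rho$. Indeed, (3) and Theorem 2 then use only $\|\epsilon(\phi)\|_{0,T}^2\lesssim a_T(\phi)\lesssim\rho\|\epsilon(\phi)\|_{0,T}^2$. In the lower bounds the test displacements are piecewise linear, and removing $P_Q$ can only decrease $S_u$.

### 5.5 Comparison with Schur complement methods

Block triangular preconditioners and splitting methods also rely on an approximation of $S$. In particular, the fixed-stress iteration with an elementwise stabilization parameter $\omega\ge0$ propagates the pressure error by
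$$I-(M_\omega+S_v+C)^{-1}S;$$
compare [19].

**Corollary 2.** *Take the medium and parameters of Theorem 5 or Theorem 6. Let $N_p$ be SPD and differ by rank at most $m$ from an SPD matrix that is $\delta$-local or has a $\delta$-local inverse. Then*
$$\operatorname{cond}(N_p^{-1}S)\gtrsim\Phi(\rho,\delta,m)^2,$$
*and this order is attained. For the medium of Theorem 5, the fixed-stress iteration has spectral radius at least $1-O(1/\rho)$ for every choice of the function $\omega$.*

*Proof.* Scale $N_p$ so that $N_p\le S\le\Theta N_p$, where $\Theta=\operatorname{cond}(N_p^{-1}S)$. Since $C=0$, Lemma 1 gives $K(\delta,m)\le4\sqrt\Theta$, and the lower bound follows. It is attained by $\widehat S_u+\widehat S_v$, by (8).

For the last assertion, note that $M_\omega+S_v\simeq M_\omega+\widehat S_v$, and the latter matrix is local. Hence $\Theta\gtrsim\rho$ for $N_p=M_\omega+S_v$. The spectral radius is at least $(\Theta-1)/(\Theta+1)$. ∎

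## 6 Concluding remarks

For constant coefficients, the coupled and the block diagonal preconditioners of [11] are all robust under the hypotheses made there. A heterogeneous shear modulus separates them. The coupled preconditioner stays local and robust, while separating displacement from flux with local blocks costs the factor (1) in the worst case. By Remark 1, making either the displacement block or the pressure block nonlocal removes this cost.

Our lower bounds concern condition numbers and the stationary fixed-stress iteration, in media without storage. They do not give lower bounds on MINRES iteration counts, which can benefit from clustered eigenvalues. They cover multilevel blocks only when these are spectrally equivalent to blocks allowed in Definition 1, and they do not address formulations with additional unknowns. The upper bounds do not account for the cost of inverting the blocks or computing the coarse vectors.
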